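# Limits of the Gaussian Sampling Theory for Optimal Portfolios: The Black–Scholes Market in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ normally distributed returns on $p$ assets, Bodnar, Dette, Parolya and Thorsén constructed estimators of optimal portfolios that are consistent and asymptotically normal when $p/n\to c\in(0,1)$. We show that these results do not extend to the simple returns of a Black–Scholes market, even if the sampling interval $\Delta$ tends to zero. We assume bounded volatilities and Sharpe ratios, a covariance matrix bounded from below, and a global minimum variance portfolio with non-vanishing volatility and bounded gross exposure. In every such market, the expected return of this portfolio is underestimated by $2p/n+O_P(\Delta^{1/2}+T^{-1/2})$ times its variance, where $T=n\Delta$. The estimator is therefore inconsistent for every sufficiently small fixed $\Delta$. As $\Delta\to0$, its Gaussian confidence interval attains the nominal level if and only if $T\to0$. We derive the corresponding bias of the portfolio weights and a correction that restores the Gaussian limits when $n\Delta^2\to0$. For one-factor markets with equal loadings, we find the limit of the estimated efficient frontier at every frequency and show that the minimum variance is estimated at the root-$n$ rate if and only if $n\Delta^2$ is bounded.

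## 1 Introduction

Let $\mu$ and $\Sigma$ be the mean vector and the covariance matrix of $p$ asset returns. Mean-variance analysis uses them through five quantities:

$$V=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\quad w_{GMV}=V\Sigma^{-1}\mathbf 1,\quad R=\mu^\top w_{GMV},\quad s=\mu^\top Q\mu,\quad v=\frac{Q\mu}{s},\tag{1.1}$$

where $Q=\Sigma^{-1}-V\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}$. The first three are the variance, the weights and the expected return of the global minimum variance (GMV) portfolio. The number $s$ is the slope parameter of the efficient frontier, and every efficient portfolio is $w_{GMV}$ plus a multiple of $v$. For a $k\times p$ matrix $L$, put $\theta=Lw_{GMV}$ and $\phi=LQ\mu=sLv$. The expected utility (EU) portfolio with risk aversion $\gamma$ then satisfies $Lw_{EU}=\theta+\gamma^{-1}\phi$.

A hat indicates that $\mu$ and $\Sigma$ have been replaced by the sample mean $\hat\mu$ and the sample covariance matrix $\hat\Sigma$ of $n$ observations. Under normality, the distributions of such statistics were studied by Okhrin and Schmid [14] and by Kan and Smith [9]. Bodnar, Dette, Parolya and Thorsén [1] found a joint stochastic representation of all five; see also Kan, Lassance and Wang [8]. With $c_n=p/n$, it is shown in [1] that

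$$\hat V_c=\frac{\hat V}{1-c_n},\quad \hat s_c=(1-c_n)\hat s-c_n,\quad\hat\theta,\quad\hat R,\quad\hat\phi_c=(1-c_n)L\hat Q\hat\mu\tag{1.2}$$

are consistent and asymptotically normal. Throughout, we refer to the corrected version of [1], in whose notation $\hat\phi_c=\hat s_c\hat\eta_c$.

The effect of non-normality is left open in [1]. The authors expect it to depend on fourth moments, and their simulations show no bias in $\hat R$ or in the weights. The available theory points the same way. For elliptical returns, El Karoui [3] showed that the inverse sample covariance matrix is inflated by a scalar, which cancels in $\hat R$. Kan and Lassance [7] study portfolio rules in that model, and Javed, Mazur and Thorsén [6] treat a matrix skew-normal model. Bodnar, Hautsch, Okhrin and Parolya [2] obtain consistency of $\hat R$ for linear transformations of independent variables. El Karoui and Kösters [4] prove universality results for shrinkage estimators, which cover lognormal data under concentration conditions on quadratic forms.

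We show that the Gaussian theory already fails when prices are geometric Brownian motions. Portfolio returns are linear in simple returns, which are then shifted lognormal variables. Each of them is nearly normal when the sampling interval is short. Nevertheless, under the conditions of Section 2, the estimators (1.2) behave to first order as if the mean vector were

$$\mu-\frac2n\Sigma\mathbf 1.\tag{1.3}$$

In particular, $\hat R$ is centred at $R-2c_nV$. The factor $2c_n$ does not depend on the drifts, the volatilities or the correlations. In annualised terms, the bias does not vanish as the sampling interval shrinks. To our knowledge, neither this bias nor the resulting thresholds for the validity of the Gaussian theory have been found before.

The bias comes from a correlation between residuals and leverages, a mechanism known in least squares regression (see Lei and Ding [10]). Our proof compares the simple returns with the logarithmic returns, to which the exact theory of [1] applies. The comparison uses standard leave-one-out identities and needs no upper bound on the spectrum of the covariance matrix.

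Section 2 gives the joint distribution of the estimators. Section 3 derives the lower bounds and a correction. Section 4 treats a one-factor market at all frequencies, and Section 5 summarises. The proofs are in the appendix.

## 2 Sampling distribution of $\hat V_c$, $\hat s_c$, $\hat\theta$, $\hat R$ and $\hat\phi_c$

Let the prices be geometric Brownian motions with drift vector $b$ and instantaneous covariance matrix $\Omega$, observed at times $0,\Delta,\dots,n\Delta=T$. The simple returns are

$$x_{ti}=\exp\{\Delta(b_i-\Omega_{ii}/2)+\sqrt\Delta\,z_{ti}\}-1,\qquad z_1,\dots,z_n\ \text{i.i.d. }\mathcal N_p(0,\Omega).\tag{2.1}$$

From now on, $\mu$ and $\Sigma$ are the exact mean vector and covariance matrix of $x_t$.

We assume that $c_n\to c\in(0,1)$, that $k$ is fixed, and that $(L^\top,\mathbf 1)$ has rank $k+1$. The matrix $L$ may be empty. The interval $\Delta\in(0,1]$ may be fixed or may depend on $n$ in any way. Write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms. We assume that there are constants $m,M>0$ such that

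- **(B1)** $\Omega\succeq mI$, $\ \max_i\Omega_{ii}\le M$ and $\ b^\top\Omega^{-1}b\le M$;
- **(B2)** $|\Omega^{-1}l|_1\le M$ for $l=\mathbf 1$ and for every row $l^\top$ of $L$.

For $l=\mathbf 1$, condition (B2) says that the instantaneous GMV portfolio has variance bounded away from zero and bounded gross exposure. The first requirement is part of Assumption (A1) in [1]. The second is additional, and is familiar from Fan, Zhang and Yu [5].

As an example, let $\Omega=BB^\top+\Psi$ satisfy (B1), with a fixed number of factors, $B^\top B\succeq mpI$ and diagonal $\Psi\succeq mI$. If $\mathbf 1$ lies in the column space of $B$, Woodbury's formula gives (B2), with a suitable constant, for $\mathbf 1$ and for all coordinate vectors. The theorem itself requires no factor structure.

For large $n$, the constants implied by $O$, $O_P$ and $\asymp$ depend only on $c,m,M,k$ and, for $O_P$, on the probability level. In particular, they do not depend on $\Delta$. Put

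$$r_n=\Delta+1/n,\qquad w_{EW}=\mathbf 1/p.$$

**Theorem 2.1.** *Under (B1) and (B2), we have $V\asymp\Delta$, $\mu^\top\Sigma^{-1}\mu=O(\Delta)$ and $LQL^\top=O(1/\Delta)$. Moreover, there are random variables $\zeta_1,\zeta_2,\zeta_4$ and random $k$-vectors $\zeta_3,\zeta_5$, converging jointly in distribution to $\mathcal N_{2k+3}(0,I)$, such that*

$$\begin{aligned}
\text{(i)}\quad&\hat V_c/V=1+\sqrt2\,\frac{\zeta_1}{\sqrt{n-p}}+O_P(r_n),\\
\text{(ii)}\quad&\hat s_c=s+\sqrt{2c_n}\,\frac{\zeta_2}{\sqrt{n-p}}+O_P(r_n),\\
\text{(iii)}\quad&\hat\theta=\theta+(VLQL^\top)^{1/2}\frac{\zeta_3}{\sqrt{n-p}}+O_P(r_n),\\
\text{(iv)}\quad&\hat R=R-2c_nV+\sqrt V\,\frac{\zeta_4}{\sqrt{n-p}}+O_P(\sqrt\Delta\,r_n),\\
\text{(v)}\quad&\hat\phi_c=\phi-2c_nL(w_{EW}-w_{GMV})+(LQL^\top)^{1/2}\frac{\zeta_5}{\sqrt{n-p}}+O_P(r_n/\sqrt\Delta).
\end{aligned}$$

The terms containing $\zeta_1,\dots,\zeta_5$ are those of the Gaussian theory at $s=0$. If $n\Delta^2\to0$, the remainders are negligible on the scale of these terms, so $\hat V_c$, $\hat s_c$ and $\hat\theta$ keep their Gaussian limit laws. The two additional terms in (iv) and (v) are exactly what results from substituting (1.3) for $\mu$ in $R$ and $\phi$.

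The sign in (iv) has a simple interpretation. A common price movement multiplies all gross returns, so the differences between assets are larger in periods when the market rises. These periods have higher leverage, and the optimiser can hedge them more easily in the sample. Good periods therefore count less than bad ones in $\hat R$.

## 3 Lower bounds for estimated portfolio weights and characteristics

### 3.1 Inconsistency

Fix $\gamma>0$ and let $L\hat w_{EU;c}=\hat\theta+\gamma^{-1}\hat\phi_c$ be the estimator of the EU weights from [1].

**Corollary 3.1.** *Under (B1) and (B2),*

$$\frac{\hat R-R}{V}=-2c_n+O_P(\Delta^{1/2}+T^{-1/2}),\tag{3.1}$$

$$L\hat w_{EU;c}-Lw_{EU}=-\frac{2c_n}\gamma L(w_{EW}-w_{GMV})+O_P(\Delta^{1/2}+T^{-1/2}),\tag{3.2}$$

*where the last constant may also depend on $\gamma$. For every $\delta>0$ there is $\Delta_0=\Delta_0(\delta,c,m,M)>0$ such that, for every fixed $\Delta\le\Delta_0$,*

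$$\liminf_{n\to\infty}P\big(R-\hat R\ge(2c-\delta)V\big)\ge1-\delta.$$

*In particular, $\hat R$ is inconsistent for every sufficiently small fixed $\Delta$.*

For fixed $\Delta$, these markets satisfy the conditions that Assumption (A1) of [1] places on $\mu$ and $\Sigma$, provided that one drift stays away from zero. The returns are i.i.d. and have moments of all orders. Normality is thus the only hypothesis that fails.

If the GMV portfolio has an annual volatility of 15% and $c=1/2$, the leading bias in (3.1) is 2.25 percentage points per year. A bias of this kind can change the qualitative conclusion. Let $r_f$ be the risk-free return, and suppose that $\Delta\to0$, $T\to\infty$ and $(R-r_f)/V$ converges to a point of $(0,2c)$. Then $\hat R<r_f<R$ with probability tending to one. The true tangency portfolio is efficient, while the estimated one lies on the inefficient branch of the estimated frontier.

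The bias in (3.2) need not vanish either. Let $\Omega$ be block diagonal with blocks $1$ and $\mathbf 1\mathbf 1^\top+I_{p-1}$, and let $L=(1,0,\dots,0)$. Then $\theta\to1/2$, and the leading term of (3.2) tends to $c/\gamma$.

### 3.2 Interval estimation and bias correction

Let $\Phi$ be the standard normal distribution function and let $q_\beta=\Phi^{-1}(1-\beta/2)$. The confidence interval for $R$ obtained in [1] is

$$C_{1-\beta}=\hat R\pm q_\beta\sqrt{\hat V_c(1+\hat s_c)/(n-p)}.$$

**Corollary 3.2.** *Assume (B1), (B2) and $\Delta\to0$. Put $\lambda_n=2c_n\sqrt{(n-p)V}$. Then $\lambda_n\asymp\sqrt T$ and*

$$P(R\in C_{1-\beta})=\Phi(q_\beta-\lambda_n)-\Phi(-q_\beta-\lambda_n)+o(1).$$

*The coverage tends to $1-\beta$ if and only if $T\to0$. It tends to zero if and only if $T\to\infty$.*

Thus sampling a fixed calendar period more and more finely does not make the interval valid. The leading bias can, however, be removed. In view of (1.3), we replace $\hat\mu$ by $\hat\mu+2\hat\Sigma\mathbf 1/(n-p)$, which gives

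$$\tilde R=\hat R+2c_n\hat V_c,\qquad\tilde\phi=\hat\phi_c+2c_n(Lw_{EW}-\hat\theta).$$

**Corollary 3.3.** *Under (B1) and (B2), parts (iv) and (v) of Theorem 2.1 hold for $\tilde R$ and $\tilde\phi$ with the two bias terms deleted. If $n\Delta^2\to0$, the interval $C_{1-\beta}$ recentred at $\tilde R$ has asymptotic coverage $1-\beta$.*

## 4 High-dimensional limits in a one-factor market

We now show that the remainder of order $\Delta$ in Theorem 2.1(i) cannot be improved. Let

$$\Omega=\sigma^2\mathbf 1\mathbf 1^\top+\Psi,\qquad\sigma>0\text{ fixed},\quad\Psi\succeq mI\text{ diagonal}.\tag{4.1}$$

Here $|\Omega^{-1}\mathbf 1|_1\le\sigma^{-2}$, and constants may also depend on $\sigma$. Let $(R_0,V_0,s_0)$ be the frontier parameters of the market (2.1) with $\Omega$ replaced by $\Psi$. For $m_2\ge m_1^2>0$ and $\omega=1-m_1^2/m_2$, define

$$\mathcal P(m_1,m_2)=\left(\frac{m_1(1+R_0)}{1+\omega s_0}-1,\ \ m_2\Big(V_0+\frac{\omega(1+R_0)^2}{1+\omega s_0}\Big),\ \ \frac{(1-\omega)s_0}{1+\omega s_0}\right).$$

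Let $\log Y\sim\mathcal N(-\sigma^2\Delta/2,\sigma^2\Delta)$, and define $\tau_n>0$ and $\pi$ by

$$E\frac1{1+\tau_nY^2}=1-c_n,\qquad\pi(Y)=\frac1{(1-c_n)(1+\tau_nY^2)}.\tag{4.2}$$

**Theorem 4.1.** *Assume (4.1) and (B1). Then $(R,V,s)=\mathcal P(EY,EY^2)$. With*

$$(R_*,V_*,s_*)=\mathcal P\big(E[\pi(Y)Y],\,E[\pi(Y)Y^2]\big),$$

*we have, uniformly in $\Delta\in(0,1]$,*

$$\hat R=R_*+O_P(\sqrt{\Delta/n}),\qquad\hat V_c/V_*=1+O_P(n^{-1/2}),\qquad\hat s_c=s_*+O_P(n^{-1/2}).$$

*There is a constant $\delta>0$ such that $V_*\le(1-\delta\Delta)V$ for large $n$. If all drifts are equal, then also $1+R_*\le(1-\delta\Delta)(1+R)$.*

Hence $\hat V_c$ is inconsistent in this market for every fixed $\Delta$. Together with Theorem 2.1(i), the theorem shows that $\hat V_c/V-1=O_P(n^{-1/2})$ if and only if $n\Delta^2$ is bounded.

The equation for $\tau_n$ is the one found by El Karoui [3] for elliptical returns. The difference is that $Y$ here determines both the scale of the returns and their common level. This is why the reweighting by $\pi$ moves $\hat R$.

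## 5 Summary

Under (B1) and (B2), two thresholds describe how far the Gaussian sampling theory of [1] extends to Black–Scholes markets with $\Delta\to0$. The limit laws for the minimum variance, the slope parameter and the GMV weights survive when $n\Delta^2\to0$, and the first can fail when $n\Delta^2\to\infty$. The confidence interval for the GMV expected return survives only when $n\Delta\to0$. Its failure is caused by the bias $-2c_nV$, which has the same form in all these markets.

The lower bounds concern the estimators (1.2) and not all estimators, as the correction in Corollary 3.3 illustrates. We have not determined whether the gross exposure condition can be removed.

## Appendix

Put $\varepsilon=\sqrt\Delta$ and $\kappa=(1-c_n)^{-1}$. We write $X=O_L(a)$ if, for every $q\ge1$, $\|X\|_{L^q}\le C_qa$ for all large $n$. By Hölder's inequality, such bounds can be multiplied. All bounds are uniform in $\Delta$ and in the indices $t$ and $i$. For a positive definite matrix $A$, let $|a|_A=(a^\top A^{-1}a)^{1/2}$. Column vectors in $\mathbb R^{1+p}$ are written as $u=(u_0,l)$, and $e_0=(1,0)$.

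Suppose that $\xi$ has mean $\bar\xi$ and nonsingular covariance matrix $C_\xi$. Let $y=(1,\xi)$ and $A=Eyy^\top$. Block inversion and Bessel's inequality give

$$u^\top A^{-1}u'=u_0u_0'+(l-u_0\bar\xi)^\top C_\xi^{-1}(l'-u_0'\bar\xi),\tag{A.1}$$

$$|E[yZ]|_A\le\|Z\|_{L^2}\quad\text{for every scalar random variable }Z.\tag{A.2}$$

We use both relations for empirical distributions as well.

The first lemma is a small-ball bound of the kind studied by Mourtada [12]. Its proof uses the sample compression idea of Littlestone and Warmuth [11].

**Lemma A.1.** *Let $n-2\le N\le n$, and let $\xi_1,\dots,\xi_N$ be i.i.d. vectors with a density on $\mathbb R^p$ and with centred coordinates that are $O_L(1)$. Suppose that*

$$P(|\alpha+a^\top\xi_1|\le\delta)\le C\delta^{1/4}\quad\text{for all }\alpha\in\mathbb R,\ |a|=1,\ \delta>0.\tag{A.3}$$

*Then the vectors $y_t=(1,\xi_t)$ satisfy $\|(n^{-1}\sum_ty_ty_t^\top)^{-1}\|=O_L(1)$.*

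*Proof.* Let $\bar\xi$ be the sample mean, $W=\sum_t(\xi_t-\bar\xi)(\xi_t-\bar\xi)^\top$ and $j=\lfloor(N-p-1)/2\rfloor\asymp n$. Suppose that $\lambda_{\min}(W)<j\delta^2$. Then some $\alpha$ and some unit vector $a$ satisfy $|\alpha+a^\top\xi_t|\le\delta$ for all $t$ in a set $J$ of at least $p+1+j$ indices.

Almost surely, any $p+1$ of the $y_t$ are linearly independent. The inequalities indexed by $J$ therefore define a bounded polytope in $(\alpha,a)$. By convexity of the norm, it has a vertex with $|a|\ge1$. This vertex is determined by $p+1$ equations $\alpha+a^\top\xi_t=\pm\delta$, and it satisfies $j$ further inequalities.

There are at most $8^N$ choices of the two index sets and the signs. For each choice, condition on the $p+1$ observations that determine the vertex and apply (A.3) to the other $j$. This gives

$$P(\lambda_{\min}(W)<j\delta^2)\le8^N(C\delta^{1/4})^j\le(C'\delta)^{j/4}.$$

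Thus $n\|W^{-1}\|=O_L(1)$. Each coordinate of $\bar\xi$ is $O_L(n^{-1/2})$, so $|\bar\xi|=O_L(1)$. The claim follows from (A.1). ∎

Return to the model (2.1), and let $D=\operatorname{diag}(e^{\Delta b_i})$. Condition (B1) implies $|b|_\infty\le M$. We have $\mu=(D-I)\mathbf 1$ and

$$x_t=\mu+\varepsilon D\xi_t,\qquad\xi_{ti}=\varepsilon^{-1}\big(e^{\varepsilon z_{ti}-\Delta\Omega_{ii}/2}-1\big).$$

Put $y_t=(1,\xi_t)$ and $g_t=(1,z_t)$, and define $h_t$ by $y_t=g_t+\varepsilon h_t$. Taylor's formula and Gaussian integration by parts give

$$h_{t0}=0,\qquad h_{ti}=\tfrac12(z_{ti}^2-\Omega_{ii})+O_L(\varepsilon),\qquad E[h_tg_t^\top]=0.\tag{A.4}$$

Let $S=n^{-1}\sum_ty_ty_t^\top$, $\bar S=ES$ and $\bar\Omega=Eg_tg_t^\top=\operatorname{diag}(1,\Omega)$.

**Lemma A.2.** *Under (B1), $\|S^{-1}\|=O_L(1)$.*

*Proof.* We use Theorem 1.2 of Rudelson and Vershynin [16]: if independent random variables have densities bounded by $K$, then a linear combination with a unit coefficient vector has a density bounded by $\sqrt2K$.

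Write $z_1=f+\sqrt m\,z'$, where $f\sim\mathcal N_p(0,\Omega-mI)$ and $z'\sim\mathcal N_p(0,I)$ are independent. Put $A_i=e^{\varepsilon f_i-\Delta\Omega_{ii}/2}$. The variables $\varepsilon^{-1}e^{\varepsilon\sqrt m z_i'}$ are independent and have uniformly bounded densities. For $|a|=1$, the conditional density of $a^\top\xi_1$ given $f$ is therefore at most

$$C\Big(\sum_ia_i^2A_i^2\Big)^{-1/2}\le C\sum_ia_i^2A_i^{-1},$$

by Jensen's inequality. The right-hand side has bounded expectation. Hence (A.3) holds and Lemma A.1 applies. ∎

Let $G=(n^{-1}\sum_tg_tg_t^\top)^{-1}$. Define $G_t$ and $G_{12}$ in the same way, omitting the indicated observations. Call a deterministic vector $u=(u_0,l)$ *admissible* if $|\bar\Omega^{-1}u|_1=O(1)$. Since the entries of $\bar\Omega$ are bounded, admissible vectors satisfy $|u|_\infty+|u|_{\bar\Omega}=O(1)$. For two such vectors, put

$$\mathcal B(u,u')=\frac2n\big(u_0\mathbf 1^\top l'+u_0'\mathbf 1^\top l\big).$$

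The next lemma identifies the bias.

**Lemma A.3.** *Assume (B1). Let $u,u'$ be admissible, and put $\hat u=Gu$ and $\hat u'=Gu'$. Then*

1. *$h_t^\top\hat u=O_L(1)$;*
2. *$|n^{-1}\sum_th_tg_t^\top\hat u|=O_P(1)$;*
3. *$n^{-1}\sum_t\hat u^\top(g_th_t^\top+h_tg_t^\top)\hat u'=-\kappa\,\mathcal B(u,u')+O_P(\sqrt{r_n})$.*

*Proof.* **Step 1: Gaussian bilinear forms.** Let $G_\bullet$ be one of $G,G_t,G_{12}$, based on $N$ observations with mean $\bar z$. If $W\sim\mathcal W_p(N-1,\Omega)$ and $l\ne0$ is independent of $W$, then $l^\top\Omega^{-1}l/l^\top W^{-1}l\sim\chi^2_{N-p}$, independently of $l$ [13, Theorem 3.2.12]. For a deterministic $a=(a_0,l)$, formula (A.1) thus gives

$$a^\top G_\bullet a\overset d=\frac nNa_0^2+\frac n{\chi^2_{N-p}}\,|l-a_0\bar z|_\Omega^2.$$

Here $N|\bar z|_\Omega^2\sim\chi^2_p$, $\ l^\top\Omega^{-1}\bar z=O_L(|l|_\Omega/\sqrt n)$ and $1+\kappa c_n=\kappa$. By polarisation,

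$$a^\top G_\bullet a'=\kappa\,a^\top\bar\Omega^{-1}a'+O_L\big(|a|_{\bar\Omega}|a'|_{\bar\Omega}/\sqrt n\big).\tag{A.5}$$

By conditioning, this also applies to random vectors independent of $G_\bullet$.

**Step 2: removing observations.** We have $|g_t|_{\bar\Omega}=O_L(\sqrt n)$ and, since $\Omega\succeq mI$, also $|h_t|_{\bar\Omega}=O_L(\sqrt n)$. Hence

$$\rho_t:=h_t^\top\bar\Omega^{-1}g_t/n=O_L(1).$$

Admissibility and Minkowski's inequality show that $g_t^\top\bar\Omega^{-1}u$ and $h_t^\top\bar\Omega^{-1}u$ are $O_L(1)$. By (A.5), so are $g_t^\top G_tu$ and $h_t^\top G_tu$. Moreover,

$$1+g_t^\top G_tg_t/n=\kappa+O_L(n^{-1/2}),\qquad h_t^\top G_tg_t/n=\kappa\rho_t+O_L(n^{-1/2}).$$

The Sherman–Morrison formula now yields

$$g_t^\top\hat u=\kappa^{-1}g_t^\top G_tu+O_L(n^{-1/2}),\qquad h_t^\top\hat u=h_t^\top G_tu-\rho_t\,g_t^\top G_tu+O_L(n^{-1/2}).\tag{A.6}$$

This proves part 1.

For $a\in\{g_1,h_1\}$, conditioning on $z_1$ shows that $a^\top\bar\Omega^{-1}g_2=O_L(\sqrt n)$. Another application of the Sherman–Morrison formula and (A.5) gives

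$$|a^\top(G_1-G_{12})u|\le n^{-1}|a^\top G_{12}g_2|\,|g_2^\top G_{12}u|=O_L(n^{-1/2}).\tag{A.7}$$

**Step 3: averaging.** Let $E_t$ denote integration over $z_t$ alone. Suppose that $\psi_t=\psi(z_t,G_t)=O_L(1)$, and that replacing $G_1$ by $G_{12}$ changes $\psi_1$ by $O_L(n^{-1/2})$. We claim that

$$\Big\|n^{-1}\sum_t(\psi_t-E_t\psi_t)\Big\|_{L^2}=O(n^{-1/2}).\tag{A.8}$$

Put $X_t=\psi_t-E_t\psi_t$, and define $X_1',X_2'$ in the same way with $G_{12}$. The variable $X_1'$ does not depend on $z_2$, so it is orthogonal to $X_2$ and $X_2'$. The same holds with the indices exchanged. Thus

$$EX_1X_2=E(X_1-X_1')(X_2-X_2')=O(1/n),$$

and exchangeability gives (A.8).

Apply this to $\psi_t=h_{ti}\,g_t^\top G_tu$, for which $E_t\psi_t=0$ by (A.4). By (A.6) and (A.7), each coordinate of the vector in part 2 has second moment $O(1/n)$. This proves part 2.

**Step 4: the bias.** By (A.6), the left-hand side of part 3 equals $(\kappa n)^{-1}\sum_t\psi_t+O_L(n^{-1/2})$, where now

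$$\psi_t=u^\top G_t\big(g_th_t^\top+h_tg_t^\top-2\rho_tg_tg_t^\top\big)G_tu'.$$

Relation (A.8) applies by (A.7). By (A.4), the first two terms vanish under $E_t$, and $\rho_t=\rho_t^0+O_L(\varepsilon)$ with

$$\rho_t^0=\frac1{2n}\sum_i(z_{ti}^2-\Omega_{ii})(\Omega^{-1}z_t)_i.$$

This is an odd function of $z_t$. Since $E[z_{ti}(\Omega^{-1}z_t)_i]=1$, the Gaussian fourth-moment formula gives $E[\rho_t^0z_t]=\Omega\mathbf 1/n$. Consequently,

$$E[\rho_t^0g_tg_t^\top]=e_0\nu^\top+\nu e_0^\top,\qquad\nu=(0,\Omega\mathbf 1/n),\qquad|\nu|_{\bar\Omega}^2\le M.$$

By (A.5), $e_0^\top G_tu=\kappa u_0+O_L(n^{-1/2})$ and $\nu^\top G_tu=\kappa\mathbf 1^\top l/n+O_L(n^{-1/2})$. Therefore

$$E_t\psi_t=-\kappa^2\mathcal B(u,u')+O_L(\varepsilon+n^{-1/2}),$$

which proves part 3. ∎

To handle the drift, call a deterministic vector $a$ *small* if $|a|_{\bar\Omega}=O(\sqrt n\,r_n)$ and $a=E[y_1Z(z_1)]$ for a function $Z$ with $\|Z(z_1)\|_{L^4}=O(\varepsilon)$.

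**Lemma A.4.** *Assume (B1). If $u,u'$ are admissible and $a,a'$ are small, then*

$$(u+a)^\top\bar S^{-1}(u'+a')=u^\top\bar\Omega^{-1}u'+a^\top\bar\Omega^{-1}u'+u^\top\bar\Omega^{-1}a'+O(\Delta),\tag{A.9}$$

$$(u+a)^\top(\kappa^{-1}S^{-1}-\bar S^{-1})(u'+a')=u^\top(\kappa^{-1}G-\bar\Omega^{-1})u'+\varepsilon\mathcal B(u,u')+O_P(r_n).\tag{A.10}$$

*Proof.* We use the identity $y_ty_t^\top=g_tg_t^\top+\varepsilon(h_tg_t^\top+y_th_t^\top)$. Taking expectations gives

$$\bar S^{-1}u=\bar\Omega^{-1}u-\varepsilon\bar S^{-1}\bar d,\qquad\bar d=E[y_1h_1^\top\bar\Omega^{-1}u].$$

By (A.2), $|\bar d|_{\bar S}=O(1)$ and $|a|_{\bar S}=O(\varepsilon)$. By (A.4), $\bar d^\top\bar\Omega^{-1}u'=O(\varepsilon)$. The same statements hold for the primed vectors. Expanding the left-hand side of (A.9) proves that formula.

Taking sample means instead gives

$$S^{-1}u=\hat u-\varepsilon S^{-1}d,\qquad d=\frac1n\sum_th_tg_t^\top\hat u+\frac1n\sum_ty_th_t^\top\hat u.$$

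We have $|d|_S=O_P(1)$. For the first sum, this follows from Lemma A.2 and part 2 of Lemma A.3. For the second, it follows from the empirical form of (A.2) and part 1.

The number $d^\top\hat u'$ differs from the left-hand side of part 3 by $O_P(\varepsilon)$. Hence

$$u^\top S^{-1}u'=u^\top Gu'-\varepsilon d^\top\hat u'+\Delta\,d^\top S^{-1}d'=u^\top Gu'+\varepsilon\kappa\mathcal B(u,u')+O_P(r_n).$$

Next, let $\hat a=n^{-1}\sum_ty_tZ(z_t)$. Then $|\hat a|_S=O_P(\varepsilon)$ by (A.2), and

$$E|\hat a-a|^2\le n^{-1}\sum_iE[y_{1i}^2Z(z_1)^2]=O(\Delta).$$

Lemma A.2 gives $|a|_S=O_P(\varepsilon)$. Thus $a^\top S^{-1}a'=O_P(\Delta)$ and, by (A.5),

$$a^\top S^{-1}u'=a^\top Gu'-\varepsilon a^\top S^{-1}d'=\kappa\,a^\top\bar\Omega^{-1}u'+O_P(r_n).$$

The term $u^\top S^{-1}a'$ is treated in the same way. Add the four terms, divide by $\kappa$ and subtract (A.9) to obtain (A.10). ∎

**Proof of Theorem 2.1.** **Step 1: reduction to bilinear forms.** Define

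$$\mathcal H(\mu,\Sigma)=(L^\top,\mathbf 1,\mu)^\top\Sigma^{-1}(L^\top,\mathbf 1,\mu)+\operatorname{diag}(0,\dots,0,1).$$

By (1.1), $(V,s,\theta,R,\phi)=F(\mathcal H(\mu,\Sigma))$ for a rational map $F$ whose only denominator is the entry $\mathbf 1^\top\Sigma^{-1}\mathbf 1$. The estimators (1.2) are exactly $F(\kappa^{-1}\mathcal H(\hat\mu,\hat\Sigma))$.

Let $\bar z$ and $\hat\Omega$ be the sample mean and sample covariance matrix of the $z_t$. Put

$$H=\mathcal H(\mu/\varepsilon,\Sigma/\Delta),\quad\hat H=\kappa^{-1}\mathcal H(\hat\mu/\varepsilon,\hat\Sigma/\Delta),\quad H^z=\mathcal H(0,\Omega),\quad\hat H^z=\kappa^{-1}\mathcal H(\bar z,\hat\Omega).$$

Note that $F(H)=(V/\Delta,s,\theta,R/\varepsilon,\varepsilon\phi)$.

Let $l$ run through the columns of $(L^\top,\mathbf 1)$. Let $U_0$ have the columns $(0,l)$ and $-e_0$, which are admissible by (B2). Let $U$ have the columns $(0,D^{-1}l)$ and $(-1,D^{-1}\mu/\varepsilon)$. By (A.1),

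$$H=U^\top\bar S^{-1}U,\qquad\hat H=\kappa^{-1}U^\top S^{-1}U,\qquad H^z=U_0^\top\bar\Omega^{-1}U_0,\qquad\hat H^z=\kappa^{-1}U_0^\top GU_0,$$

provided that sample covariance matrices are taken with divisor $n$. These matrices will be seen to be $O_P(1)$, so the divisor $n-1$ changes them only by $O_P(1/n)$.

**Step 2: the columns of $U-U_0$ are small.** Let

$$\Lambda=\exp(-\varepsilon b^\top\Omega^{-1}z_1-\Delta\,b^\top\Omega^{-1}b/2).$$

This density shifts the mean of $z_1$ to $-\varepsilon b$, and $\Lambda-1=O_L(\varepsilon)$ by (B1). It follows that

$$(0,D^{-1}\mu/\varepsilon)=E[y_1(1-\Lambda)],\qquad(0,D^{-1}l-l)=E\big[y_1\,l^\top\Omega^{-1}\{\Lambda(z_1+\varepsilon b)-z_1\}\big].$$

In both formulas the scalar multiplying $y_1$ is $O_L(\varepsilon)$. Moreover,

$$|D^{-1}\mu/\varepsilon-\varepsilon b|_\infty=O(\varepsilon^3),\qquad|D^{-1}l-l|_\infty=O(\Delta).\tag{A.11}$$

Both vectors therefore have $|\cdot|_{\bar\Omega}$-norm $O(\varepsilon+\Delta\sqrt n)=O(\sqrt n\,r_n)$, as required.

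**Step 3: expansion.** Mark the quantities belonging to the Gaussian sample by a superscript $z$. By (A.9), (A.11) and (B2), we have $H-H^z=O(\varepsilon)$. The upper left block of order $k+1$ and the last diagonal entry of this difference are $O(\Delta)$. Since $V\le\Sigma_{11}=O(\Delta)$ and $V^z\le M$, the first assertions of the theorem follow, together with

$$V/\Delta=V^z+O(\Delta),\qquad\theta=\theta^z+O(\Delta),\qquad\Delta LQL^\top=LQ^zL^\top+O(\Delta).\tag{A.12}$$

By (A.5), $\hat H^z-H^z=O_P(n^{-1/2})$. By (A.10),

$$\hat H-H=\hat H^z-H^z+\varepsilon B+O_P(r_n).$$

Here $B$ is symmetric and bounded. Its only nonzero entries are those that pair a column $l$ with the mean vector, and they equal $-2\,\mathbf 1^\top l/n$.

The bounds $\hat V\le\hat\Sigma_{11}=O_P(\Delta)$ and $\hat V^z\le\hat\Omega_{11}=O_P(1)$ control the denominator of $F$. With arbitrarily high probability, all four matrices thus lie in a fixed compact convex set on which $F$ is smooth. They are within $O_P(\sqrt{r_n})$ of $H^z$, so Taylor's formula gives

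$$F(\hat H)-F(H)=F(\hat H^z)-F(H^z)+\varepsilon F'(H^z)B+O_P(r_n).\tag{A.13}$$

Use $R=V\mathbf 1^\top\Sigma^{-1}\mu$, $\ s=\mu^\top\Sigma^{-1}\mu-R^2/V$ and $\phi=L\Sigma^{-1}\mu-\theta\,\mathbf 1^\top\Sigma^{-1}\mu$. Since the mean vector in $H^z$ is zero,

$$F'(H^z)B=\big(0,\ 0,\ 0,\ -2c_nV^z,\ -2c_n(Lw_{EW}-\theta^z)\big).\tag{A.14}$$

**Step 4: the Gaussian terms.** Define

$$(\zeta_1,\dots,\zeta_5)=\sqrt{n-p}\left(\frac{\hat V_c^z/V^z-1}{\sqrt2},\ \frac{\hat s_c^z}{\sqrt{2c_n}},\ (V^zLQ^zL^\top)^{-1/2}(\hat\theta^z-\theta^z),\ \frac{\hat R^z}{\sqrt{V^z}},\ (LQ^zL^\top)^{-1/2}\hat\phi_c^z\right).$$

The representation in Theorem 2.1 of [1] involves $v$ only through $LQ\mu$, and so extends by continuity to a zero mean vector. It shows that, up to $o_P(1)$, the vector above is distributed as

$$\left(\frac{\chi_1-(n-p)}{\sqrt{2(n-p)}},\ \sqrt{\frac{c_n(n-p)}2}\Big(\frac{(n-p)\chi_3}{p\chi_2}-1\Big),\ \mathsf t_2,\ \sqrt{1-c_n}\,N_1+\sqrt{c_n}\,\mathsf t_1,\ \sqrt{1-c_n}\,N_2+\sqrt{c_n}\,\mathsf t_3\right).$$

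All variables here are independent. The variables $\chi_1,\chi_2,\chi_3$ are chi-squared with $n-p$, $n-p+2$ and $p-k-1$ degrees of freedom. The $N_j$ are standard normal, and $\mathsf t_j$ is standard Student with $n-p+j$ degrees of freedom, each of the appropriate dimension. The limit is therefore $\mathcal N_{2k+3}(0,I)$.

Insert these definitions and (A.14) into (A.13), and replace the Gaussian parameters using (A.12). Since $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices, the replacement costs $O_P(\varepsilon/\sqrt n+\Delta)=O_P(r_n)$. Undoing the scaling gives (i)–(v). ∎

**Proof of Corollary 3.1.** Formulas (3.1) and (3.2) follow from parts (iii)–(v) of Theorem 2.1, because $V\asymp\Delta$, $LQL^\top=O(1/\Delta)$ and $r_n/\sqrt\Delta\le\Delta^{1/2}+T^{-1/2}$. For fixed $\Delta$ we have $T\to\infty$, and $V$ is bounded away from zero. The constant in the remainder of (3.1) does not depend on $\Delta$, which proves the remaining claims. ∎

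**Proof of Corollary 3.2.** Theorem 2.1 gives $\lambda_n\asymp\sqrt T$ and $\hat V_c(1+\hat s_c)/V\to1$ in probability. Also, $\sqrt n\,r_n=\sqrt{T\Delta}+n^{-1/2}=o(1+\lambda_n)$. Hence

$$\frac{\sqrt{n-p}\,(\hat R-R)}{\sqrt{\hat V_c(1+\hat s_c)}}=\zeta_4-\lambda_n+o_P(1+\lambda_n).$$

The coverage formula follows by passing to subsequences on which $\lambda_n$ converges in $[0,\infty]$. Its main term decreases strictly from $1-\beta$ to $0$ as $\lambda_n$ increases. ∎

**Proof of Corollary 3.3.** Parts (i) and (iii) of Theorem 2.1 give $\hat V_c-V=O_P(\Delta\sqrt{r_n})$ and $\hat\theta-\theta=O_P(\sqrt{r_n})$. These errors are absorbed by the remainders in (iv) and (v). If $n\Delta^2\to0$, then $\sqrt n\,r_n\to0$, and the studentised error of $\tilde R$ is $\zeta_4+o_P(1)$. ∎

**Proof of Theorem 4.1.** **Step 1: the frontier.** Under (4.1), a generic return has the form

$$1+x_i=Ye^{\Delta b_i}(1+\varepsilon\eta_i),$$

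where $Y,\eta_1,\dots,\eta_p$ are independent. The variables $\eta_i$ and $Y_0=(Y-1)/\varepsilon$ are centred and $O_L(1)$. Their densities are uniformly bounded, and their variances are bounded away from zero.

Give $Y$ any law with first two moments $m_1,m_2$, keeping it independent of $\eta$. Consider a portfolio whose expected gross return without the factor $Y$ is $\alpha$. Its expected gross return with the factor is $m_1\alpha$, and its least possible variance is

$$m_2\big\{V_0+(\alpha-1-R_0)^2/s_0+\omega\alpha^2\big\}.$$

Completing the square shows that the frontier parameters are $\mathcal P(m_1,m_2)$. If $s_0=0$, only $\alpha=1+R_0$ is possible and the same formula holds. Thus $(R,V,s)=\mathcal P(EY,EY^2)$, and $(R_*,V_*,s_*)$ is the frontier under the probability measure with density $\pi(Y)$.

**Step 2: invertibility.** For the rest of this proof, put $\xi=\Sigma^{-1/2}(x-\mu)$, $y=(1,\xi)$ and $S=n^{-1}\sum_ty_ty_t^\top$. Let $S_t$ be the same sum without observation $t$. Every linear form can be written as

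$$a^\top\xi=\alpha_0Y_0+Y\alpha^\top\eta,\qquad\alpha_0^2+|\alpha|^2\asymp|a|^2,\tag{A.15}$$

because $Y_0,Y\eta_1,\dots,Y\eta_p$ are uncorrelated. The Marcinkiewicz–Zygmund inequality gives $a^\top\xi=O_L(|a|)$.

To check (A.3), let $|a|=1$ and let $\delta$ be small. If $|\alpha|\ge\sqrt\delta$, conditioning on $Y$ and applying [16] bounds the probability by $C\sqrt\delta$. Otherwise, $|\alpha_0|$ is bounded away from zero, and $P(|Y\alpha^\top\eta|>\delta^{1/4})\le C\sqrt\delta$. The bounded density of $Y_0$ then gives the bound $C\delta^{1/4}$. By Lemma A.1, $\|S^{-1}\|=O_L(1)$, also after one or two observations are removed.

**Step 3: the limit of $S^{-1}$.** For unit vectors $u,u'$, the Sherman–Morrison formula gives $u^\top(S^{-1}-S_t^{-1})u'=O_L(1/n)$. As in [4], the Efron–Stein inequality shows that $u^\top S^{-1}u'$ has variance $O(1/n)$. The same holds for $u^\top S_1^{-1}u'$.

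Put $\bar G=ES_1^{-1}$ and $\ell=y_1^\top S_1^{-1}y_1/n$, and let $Y_1$ be the factor in the first period. Conditioning on $y_1$ gives $\|\ell-y_1^\top\bar Gy_1/n\|_{L^2}=O(n^{-1/2})$. We have $\|\bar G\|=O(1)$, and a quadratic form in $\eta$ with bounded operator norm has variance $O(p)$. By (A.15), there is therefore a bounded deterministic $\tau\ge0$ such that

$$\|\ell-\tau Y_1^2\|_{L^2}=O(n^{-1/2}).\tag{A.16}$$

Taking expectations in $S^{-1}S=I$ gives

$$I=E\frac{S_1^{-1}y_1y_1^\top}{1+\ell}.\tag{A.17}$$

The trace of (A.17), together with (A.16), shows that $E(1+\tau Y^2)^{-1}=1-c_n+O(n^{-1/2})$. By (4.2), $c_n/EY^2\le\tau_n\le\kappa EY^{-2}$, so $\tau_n\asymp1$. The derivative of $\tau\mapsto E(1+\tau Y^2)^{-1}$ is bounded away from zero on bounded sets. Hence $\tau=\tau_n+O(n^{-1/2})$.

Now test (A.17) against unit vectors and use (A.16) and Hölder's inequality. With $\Gamma=E[\pi(Y)yy^\top]$, we obtain $\|\kappa^{-1}\bar G\Gamma-I\|=O(n^{-1/2})$. Since $\bar G$ is bounded, it follows that

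$$\kappa^{-1}u^\top S^{-1}u'=u^\top\Gamma^{-1}u'+O_P(n^{-1/2})$$

for bounded deterministic $u,u'$.

Apply this to $(0,\sqrt V\,\Sigma^{-1/2}\mathbf 1)$ and $(-1,\Sigma^{-1/2}\mu)$. The first is a unit vector, and the second is bounded by Theorem 2.1. Since $\pi\le\kappa$, we have $\Gamma^{-1}\succeq\kappa^{-1}I$, so the denominator of $F$ stays away from zero. Formula (A.1), for the empirical law and for the reweighted law, and the smoothness of $F$ give the three stated expansions.

**Step 4: the lower bounds.** For real $j$, put $\varphi(j)=E\pi(Ye^{j\sigma^2\Delta})$. A Gaussian change of measure gives $E[\pi(Y)Y^j]=\varphi(j)EY^j$, and $\varphi(0)=1$. Since $\tau_n\asymp1$, differentiation shows that $\varphi'(j)\le-\delta\Delta$ on $[0,2]$ for a constant $\delta>0$. Thus

$$\varphi(2)\le\varphi(1)\le1-\delta\Delta.$$

The function $u\mapsto\pi(e^u)$ is log-concave. Convolution with a Gaussian density preserves log-concavity [15], so $\varphi(0)\varphi(2)\le\varphi(1)^2$. Reweighting by $\pi$ therefore does not increase $\omega$.

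The second component of $\mathcal P$, divided by $m_2$, is increasing in $\omega$. Hence $V_*\le\varphi(2)V\le(1-\delta\Delta)V$. If all drifts are equal, then $s_0=0$ and $1+R_*=\varphi(1)(1+R)$, which gives the last claim. ∎
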